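\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\WH}{\mathbf{W}_{\mathcal H}}
\newcommand{\Sh}{S^{0,0}(\mathcal T_h)}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\skp}[1]{\langle #1 \rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Inverse BEM matrices on edge-graded meshes]
{$\mathcal H$-matrix approximants to inverse BEM matrices: the simple-layer operator on edge-graded tensor meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F05; Secondary 65N38, 65F55, 65N50}

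\begin{abstract}
Let $\V\in\R^{N\times N}$ be the Galerkin matrix of the Laplace simple-layer operator for piecewise constants on the boundary of a Lipschitz polygon ($d=2$) or polyhedron ($d=3$). On quasiuniform meshes, Faustmann, Melenk, and Praetorius approximated $\V^{-1}$ by $\mathcal H$-matrices of block rank $r$ at the rate $\exp(-br^{1/(d+1)})$. We prove the rate $\exp(-br^{1/(d-1)})$ for shape-regular meshes and, for $d=3$, for patchwise tensor-product meshes with piecewise monotone grading and arbitrary aspect ratios. For the latter we construct an $r$-dependent cluster tree with relative spectral error $\mathcal O(Le^{-b\sqrt r})$ and storage $\mathcal O(rNL)$, where $L$ is logarithmic in the smallest mesh width. This requires a new admissibility condition: on the algebraically edge-graded meshes of a cube, we show that blockwise exponential convergence fails under the classical condition for every grading exponent larger than one.
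\end{abstract}

\maketitle

\section{Introduction}

Boundary element methods (BEM) produce dense matrices. The $\mathcal H$-matrix format \cite{Hac15} stores them, and computes approximate inverses, in almost linear complexity. Such an inverse can be accurate only if the exact inverse is close to a matrix with blocks of low rank. For the lowest-order Galerkin matrix $\V$ of the simple-layer operator, this was proved by Faustmann, Melenk, and Praetorius \cite{FMP16}. On a quasiuniform mesh with $N$ elements, their error bound for block rank $r$ is a power of $N$ times $\exp(-br^{1/(d+1)})$. Their experiments show the faster rate $\exp(-br^{1/(d-1)})$.

Quasiuniformity excludes the meshes that are best suited to polyhedra. The solution is in general singular along the edges, and the full order of convergence is recovered on graded meshes with long, thin elements \cite{PS90}. For such meshes, the conditioning of $\V$ is analyzed in \cite{GM06}. A fast multiplication by $\V$, based on a generalized admissibility condition, is given in \cite{GGHS08}. The present paper treats the inverse.

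We first improve the theorem of \cite{FMP16} in its own setting, and on all shape-regular meshes: the rate is the observed one, and the relative error contains no power of $N$. Our main result is that the same rate holds on patchwise tensor-product meshes with piecewise monotone grading, with blockwise constants independent of the aspect ratios. Here, admissibility is measured in coordinates in which long elements are shortened. We construct a cluster tree for this condition that depends on $r$ and has the usual storage complexity. The change of admissibility cannot be avoided, since we also show that the blockwise theorem of \cite{FMP16} is false on the standard graded meshes of a cube.

The approximability of inverses was first studied for finite element matrices \cite{BH03,Boe10,FMP15}. The technique of \cite{FMP16} has been carried over, on quasiuniform meshes, to the hypersingular operator \cite{FMP17}, the fractional Laplacian \cite{KM19}, and FEM-BEM couplings \cite{FMPa22}. Finite element matrices on graded but shape-regular meshes are treated in \cite{AFM23}, with the exponent $1/(d+1)$. Clusters adapted to an anisotropy of the operator appear in \cite{SAABC25}. For the related problem of approximating local solutions of elliptic differential equations, Ma \cite{Ma26} obtained the exponent $1/d$. Jin \cite{Jin26} and Hauck, Ma, and Peterseim \cite{HMP26} reached $1/(d-1)$ by a determinant argument of Li and Wang \cite{LW00}. We know of no earlier result of this kind for inverse BEM matrices on anisotropic meshes.

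We borrow the determinant argument, in the form given in \cite{HMP26}. There it is applied to Dirichlet energies on nested cubes. We apply it to exponentially weighted norms of the discrete density. The main work is a Caccioppoli-type estimate for these norms that holds after imposing $\mathcal O(k^{d-1})$ linear conditions, whatever the aspect ratios. As in \cite{FMP16}, the results concern the existence of approximants and not the algorithms that compute them. Unstructured anisotropic meshes are not covered.

Section~\ref{sec:main} states the results. Section~\ref{sec:local} contains the local approximation result, which Section~\ref{sec:matrix} translates into statements on matrices. The counterexample is proved in Section~\ref{sec:failure}. Section~\ref{sec:ext} discusses partitions that do not depend on $r$, screens, arbitrary tensor meshes, and anisotropic triangles.

\section{Main Result}\label{sec:main}

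Let $\Gamma$ be the boundary of a bounded Lipschitz polygon or polyhedron $\Omega\subset\R^d$, $d\in\{2,3\}$, with $\diam\Omega<1$ if $d=2$. With the fundamental solution $G$ of $-\Delta$, put
\[
\widetilde V\phi(x)=\int_\Gamma G(x-y)\phi(y)\,ds_y,\qquad V\phi=(\widetilde V\phi)|_\Gamma .
\]
We write $\skp{\cdot,\cdot}$ for the $L^2(\Gamma)$ product. We use the standard facts \cite{McL00} that $\widetilde V:H^{-1/2}(\Gamma)\to H^1_{\rm loc}(\R^d)$ is bounded, that $V$ is symmetric, and that $\norm{\phi}_V:=\skp{V\phi,\phi}^{1/2}$ is equivalent to the norm of $H^{-1/2}(\Gamma)$.

We fix a conforming decomposition of $\Gamma$ into \emph{patches} $Q=F_Q([0,1]^{d-1})$. These are segments with affine $F_Q$ if $d=2$, and planar, strictly convex quadrilaterals with bilinear $F_Q$ if $d=3$. The Jacobian $J$ of $F_Q$ is then an affine function.

\begin{definition}[patch coordinates]
For $d=3$, continuous functions $t_1,\dots,t_m:\Gamma\to[0,1]$ are \emph{patch coordinates} if, on every patch $Q$, two of them are the components of $F_Q^{-1}$ and each of the others is constant, equal to $0$ or $1$. We write $t=(t_1,\dots,t_m)$.
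\end{definition}

On the unit cube, one can take the faces and the Cartesian coordinates. On a general polyhedron, take a conforming triangulation of $\Gamma$ with vertices $a_1,\dots,a_m$. Cut each triangle into three patches by joining its barycenter to the midpoints of its sides. Every patch corner is the barycenter of a vertex, an edge, or a triangle $S$. Let $t_\nu$ be the patchwise bilinear function that equals $1$ at this corner if $a_\nu\in S$ and $0$ otherwise. These functions are patch coordinates.

\begin{definition}[meshes]\label{def:mesh}
Let $\gamma\ge1$. We consider two kinds of partitions $\mathcal T_h=\{T_1,\dots,T_N\}$ of $\Gamma$.

An \emph{isotropic mesh} consists of arbitrary segments ($d=2$), or of triangles with $\diam T\le\gamma|T|^{1/2}$ ($d=3$). We let $x_T$ be the barycenter of $T$.

A \emph{tensor mesh} ($d=3$) is given by partitions $\mathcal M_1,\dots,\mathcal M_m$ of $[0,1]$ into intervals. On a patch with coordinates $(t_\mu,t_\nu)$, its elements are $T=F_Q(I\times I')$ with $I\in\mathcal M_\mu$ and $I'\in\mathcal M_\nu$. We let $x_T$ be the image of the center of $I\times I'$. For each $\nu$ we assume:
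\begin{itemize}
\item[(G)] For every $\delta>0$, the intervals of $\mathcal M_\nu$ of length at most $\delta$ are contained in at most $\gamma$ runs of consecutive intervals, all of length at most $\gamma\delta$.
\end{itemize}
The length of the shortest interval in $\mathcal M_1,\dots,\mathcal M_m$ is denoted by $h_{\min}$.
\end{definition}

Condition (G) holds whenever the sequence of interval lengths consists of at most $\gamma$ monotone pieces. It does not restrict the aspect ratios or the ratios of neighboring lengths. Examples are geometric meshes and the \emph{$\beta$-graded mesh}, $\beta\ge1$, with nodes
\begin{equation}\label{eq:graded}
\xi_i=\tfrac12(i/n)^\beta,\qquad \xi_{2n-i}=1-\xi_i,\qquad i=0,\dots,n .
\end{equation}

Let $\Sh$ be the span of the characteristic functions $\chi_i$ of the elements $T_i$, where $i\in\mathcal I=\{1,\dots,N\}$. Put
\[
\V_{ij}=\skp{V\chi_j,\chi_i},\qquad \W=\V^{-1},\qquad |\mathbf f|_{\W}=(\mathbf f^T\W\mathbf f)^{1/2}.
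\]
A \emph{cluster} is a nonempty set $\tau\subset\mathcal I$, and $\Gamma_\tau$ is the union of its elements. Vectors in $\R^\tau$ are extended by zero. Unless stated otherwise, all constants, including those hidden in $\lesssim$ and $\simeq$, depend only on $\Omega$, the patches and their coordinates, $\gamma$, and the parameter $\eta$ below.

In \cite{FMP16}, a pair $(\tau,\sigma)$ is admissible if there are cubes $B_\tau\supset\Gamma_\tau$ and $B_\sigma\supset\Gamma_\sigma$ with
\begin{equation}\label{eq:classical}
\min\{\diam B_\tau,\diam B_\sigma\}\le\eta\dist(B_\tau,B_\sigma).
\end{equation}
We impose a similar condition in other coordinates.

\begin{definition}[stretched coordinates and admissibility]\label{def:adm}
Let $\delta>0$. For an isotropic mesh, put $m=d$ and $\Phi_\delta(x)=x/\delta$, in any Cartesian frame. For a tensor mesh, put $\Phi_\delta=(g_{\nu,\delta}\circ t_\nu)_{\nu=1}^m$. Here $g_{\nu,\delta}$ is continuous and increasing, vanishes at $0$, and maps each $I\in\mathcal M_\nu$ affinely onto an interval of length $\min\{1,|I|/\delta\}$. We call $|g_{\nu,\delta}(E)|$ the \emph{stretched length} of an interval $E\subset[0,1]$.

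Let $\eta>0$ and $k\in\mathbb N$. A cluster pair $(\tau,\sigma)$ is \emph{$(\eta,k)$-admissible} if, possibly after exchanging $\tau$ and $\sigma$, there are such a map $\Phi_\delta$ and a product $B=B_1\times\dots\times B_m$ of closed intervals with
\begin{equation}\label{eq:adm}
\Phi_\delta(\Gamma_\tau)\subset B,\qquad \max_\nu|B_\nu|\le k\le\eta\dist_\infty(B,\Phi_\delta(\Gamma_\sigma)).
\end{equation}
\end{definition}

\begin{remark}\label{rem:adm}
On an isotropic mesh, \eqref{eq:classical} implies $(\eta,k)$-admissibility for every $k$: align the frame with the smaller cube and let $k\delta$ be its side length. On a tensor mesh, $\Phi_\delta$ counts elements if $\delta\le h_{\min}$. Thus \eqref{eq:adm} interpolates between geometric admissibility and admissibility in a graph distance, as used in \cite{GKL08}.
\end{remark}

\subsection{Approximation of $\V^{-1}$}

We begin with a single block.

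\begin{theorem}\label{th:block}
Let $\mathcal T_h$ be an isotropic mesh or a tensor mesh, and let $(\tau,\sigma)$ be $(\eta,k)$-admissible. Then there is a matrix $\mathbf R\in\R^{\tau\times\sigma}$ of rank at most $C_{\rm dim}k^{d-1}$ with
\begin{equation}\label{eq:block}
|\mathbf f^T(\W|_{\tau\times\sigma}-\mathbf R)\mathbf g|\le C_{\rm apx}e^{-bk}\,|\mathbf f|_\W|\mathbf g|_\W
\qquad\forall\,\mathbf f\in\R^\tau,\ \mathbf g\in\R^\sigma .
\end{equation}
The constants $C_{\rm dim},C_{\rm apx},b>0$ depend only on $\Omega$, the patches and their coordinates, $\gamma$, and $\eta$.
\end{theorem}

\begin{definition}[partitions and cluster trees]
Let $P=P_{\rm far}\cup P_{\rm near}$ be a partition of $\mathcal I\times\mathcal I$ into blocks $\tau\times\sigma$. A matrix has \emph{block rank $r$} if its blocks in $P_{\rm far}$ have rank at most $r$. We denote by $C_P$ the largest number of blocks of $P_{\rm far}$ that meet one row or one column.

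A \emph{cluster tree} of depth $L$ is a sequence of successively finer partitions $\mathbb T_0=\{\mathcal I\},\mathbb T_1,\dots,\mathbb T_L$ of $\mathcal I$. Its \emph{leaves} are the clusters in $\mathbb T_L$. The partition $P$ is \emph{based on the tree with sparsity constant $C_{\rm sp}$} if each block pairs two clusters of one level, and each cluster has at most $C_{\rm sp}$ partners on each level.
\end{definition}

\begin{theorem}\label{th:global}
Let $\mathcal T_h$ be an isotropic mesh or a tensor mesh, and let all blocks of $P_{\rm far}$ be $(\eta,k)$-admissible. Then there is a matrix $\WH$ of block rank $C_{\rm dim}k^{d-1}$ such that, for every diagonal matrix $\mathbf D$,
\[
\norm{\mathbf D(\W-\WH)\mathbf D}_2\le C_{\rm apx}C_Pe^{-bk}\norm{\mathbf D\W\mathbf D}_2 .
\]
\end{theorem}

\begin{remark}
For the partitions considered in \cite{FMP16}, one has $C_P\le C_{\rm sp}(\mathrm{depth}+1)$. By Remark~\ref{rem:adm}, on isotropic meshes we obtain for every block rank $r$
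\[
\norm{\W-\WH}_2\lesssim C_{\rm sp}(\mathrm{depth}+1)\,e^{-b'r^{1/(d-1)}}\norm{\W}_2 .
\]
(For $r<C_{\rm dim}$, take zero far-field blocks and use the Cauchy--Schwarz inequality in place of \eqref{eq:block}.) On quasiuniform meshes, the inverse estimate \cite[Lemma~3.3]{FMP16} gives $\norm{\W}_2\lesssim N^{d/(d-1)}$. Hence the factor $N^{(d+2)/(d-1)}e^{-br^{1/(d+1)}}$ of \cite[Theorem~2.7]{FMP16} becomes $N^{d/(d-1)}e^{-b'r^{1/(d-1)}}$.
\end{remark}

On tensor meshes, the new admissibility condition still permits a sparse partition.

\begin{theorem}\label{th:tensor}
Let $\mathcal T_h$ be a tensor mesh and $L=1+\lceil\log_2(1/h_{\min})\rceil$. For every $r\ge r_0$ there are a cluster tree of depth $L$ with leaves of size at most $r$, a partition based on it with $C_{\rm sp}\le9^m$ whose near-field blocks are pairs of leaves, and a matrix $\WH$ of block rank $r$ with
\[
\norm{\W-\WH}_2\le CL\,e^{-b\sqrt r}\,\norm{\W}_2 .
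\]
The matrix $\WH$ is stored in at most $CrNL$ numbers. The constants $r_0,C,b>0$ depend only on $\Omega$, the patches and their coordinates, and $\gamma$.
\end{theorem}

For the meshes \eqref{eq:graded} with fixed $\beta$, we have $L=\mathcal O(\log N)$. A relative accuracy $\varepsilon$ is then reached with storage $\mathcal O(N\log N\,\log^2(\varepsilon^{-1}\log N))$.

\subsection{Failure of the classical admissibility condition}

On tensor meshes, \eqref{eq:adm} cannot be replaced by \eqref{eq:classical}.

\begin{theorem}\label{th:failure}
Let $\beta>1$ and $\eta>0$. Let each face of $\Omega=(0,1)^3$ carry the product of two meshes \eqref{eq:graded}. There are $c,C>0$, depending only on $\beta$ and $\eta$, such that for all sufficiently large $n$ some cluster pair $(\tau,\sigma)$ satisfies \eqref{eq:classical}, even with $\max$ in place of $\min$, and
\[
\norm{\W|_{\tau\times\sigma}-\mathbf R}_2\ge N^{-C}\qquad\text{whenever}\quad\operatorname{rank}\mathbf R\le cN^{(\beta-1)/(2\beta)} .
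\]
\end{theorem}

In particular, no error bound of the form $C'N^{C'}e^{-br^\alpha}$ with $b,\alpha>0$ holds for all classically admissible blocks on these meshes.

\section{Local approximation from low dimensional spaces}\label{sec:local}

The Galerkin solutions whose load vectors are supported in $\tau$ form the space
\[
\mathcal H(\tau)=\{\phi\in\Sh:\ \skp{V\phi,\chi_i}=0\ \ \forall i\notin\tau\}.
\]
We show that, up to a space of low dimension, they are exponentially small on $\Gamma_\sigma$.

\begin{proposition}\label{prop:local}
Let $(\tau,\sigma)$ satisfy \eqref{eq:adm}. There is a subspace $\mathcal Y\subset\mathcal H(\tau)$ of codimension at most $C_{\rm dim}k^{d-1}$ such that for every $\phi\in\mathcal Y$ there is $\psi\in\Sh$ with
\[
\psi=\phi\ \text{ on }\Gamma_\sigma,\qquad\norm{\psi}_V\le C_{\rm apx}e^{-bk}\norm{\phi}_V .
\]
\end{proposition}

The proof closes this section. We place about $k/\eta$ cuts between $\Gamma_\tau$ and $\Gamma_\sigma$. Discrete densities can be cut off stably (Lemma~\ref{lem:cutoff}). The potential of the part outside a cut is a piecewise polynomial, up to an error that decays exponentially with the distance to the cut, and the mesh sees only $\mathcal O(k^{d-1})$ of these polynomials (Lemma~\ref{lem:split}). This yields a Caccioppoli-type estimate on a subspace of that codimension (Lemma~\ref{lem:cacc}). Finally, Lemma~\ref{lem:det} combines all cuts while only doubling the codimension.

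With $\Phi_\delta=(\Phi_{\delta,\nu})_\nu$ and $B$ from \eqref{eq:adm}, define on $\Gamma$
\[
\varrho_\nu=\dist(\Phi_{\delta,\nu},B_\nu),\qquad\varrho=\max_\nu\varrho_\nu,\qquad K=\lfloor k/\eta\rfloor .
\]
Then $\varrho=0$ on $\Gamma_\tau$ and $\varrho\ge K$ on $\Gamma_\sigma$. Since $\Gamma$ is Lipschitz and $g_{\nu,\delta}'\le1/\delta$, the functions $\Phi_{\delta,\nu}$ and $\varrho$ have a Lipschitz constant $c_1/\delta$ with respect to the Euclidean distance. Let $c_0$ be a Lipschitz constant for all $F_Q$, where the reference cube carries the maximum norm. Fix an integer
\[
A\ge\max\{4,\ c_0c_1,\ c_1\diam\Gamma\}.
\]
Then $K\delta\le A$. If $K<A$, the proposition holds with $\psi=\phi$. We therefore assume $K\ge A$, which implies $\delta\le1$.

\subsection{Properties of piecewise constant cut-off functions}

Let $\Lambda$ be the self-adjoint operator on $L^2(\Gamma)$ associated with the form $\norm{\nabla_\Gamma v}_{L^2(\Gamma)}^2$ on $H^1(\Gamma)$. For $|s|\le1$, put
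\[
\norm{v}_{s,\delta}=\norm{(\Lambda+\delta^{-2})^{s/2}v}_{L^2(\Gamma)}.
\]
The norms with $s=\pm1/2$ are dual to each other, and $\norm{\cdot}_{1/2,\delta}$ is the interpolation norm between $\norm{\cdot}_{0,\delta}$ and $\norm{\cdot}_{1,\delta}$. For $\delta=1$, these norms are equivalent to the usual Sobolev norms.

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item[(i)] $\norm{\phi}_{-1/2,\delta}\lesssim\norm{\phi}_V$ for $\phi\in H^{-1/2}(\Gamma)$.
\item[(ii)] $\norm{U|_\Gamma}_{1/2,\delta}\lesssim\norm{\nabla U}_{L^2(\R^d)}+\delta^{-1}\norm{U}_{L^2(\R^d)}$ for $U\in H^1(\R^d)$.
\item[(iii)] If finitely many Lipschitz functions satisfy $\sum_i(\lambda_i^2+\delta^2|\nabla_\Gamma\lambda_i|^2)\lesssim1$, then $\sum_i\norm{\lambda_iv}_{s,\delta}^2\lesssim\norm{v}_{s,\delta}^2$ for $s=\pm1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\delta\le1$. For (ii), use $\norm{U}_{1/2,\delta}^2\le\norm{U}_{1/2,1}^2+\delta^{-1}\norm{U}_{L^2(\Gamma)}^2$, the trace theorem, and the inequality $\norm{U}^2_{L^2(\Gamma)}\lesssim\norm{U}_{L^2(\Omega)}\norm{U}_{H^1(\Omega)}$ from \cite[Theorem~1.5.1.10]{Gri85}. For (iii), the mutually adjoint maps $v\mapsto(\lambda_iv)_i$ and $(v_i)_i\mapsto\sum_i\lambda_iv_i$ are bounded for $s=0$ and $s=1$ by the product rule. Interpolation and duality give the claim.
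\end{proof}

Multiplication by a discontinuous function is in general unbounded on $H^{\pm1/2}(\Gamma)$. When tested with discrete densities, it can be replaced by a bounded operator. As in \cite[Lemma~3.2]{FMP16}, we restore moments with bubble functions. On tensor meshes we do so in one direction at a time, so that the aspect ratios never enter.

\begin{lemma}\label{lem:cutoff}
Let $\kappa=\prod_{\nu=1}^mf_\nu\circ\Phi_{\delta,\nu}$ with $1$-Lipschitz functions $f_\nu:\R\to[0,1]$, and define $\kappa^h\in\Sh$ by $\kappa^h|_T=\kappa(x_T)$. There is a linear operator $\mathcal J$ with
\[
\skp{\kappa^h\phi,v}=\skp{\phi,\mathcal Jv},\qquad\norm{\mathcal Jv}_{1/2,\delta}\lesssim\norm{v}_{1/2,\delta}
\]
for all $\phi\in\Sh$ and $v\in H^{1/2}(\Gamma)$. Moreover, $\mathcal Jv$ vanishes on every element on which $v$ vanishes.
\end{lemma}

\begin{proof}
By composition, it suffices to treat one factor $\kappa=f_\nu\circ\Phi_{\delta,\nu}$. Put $e=\kappa^h-\kappa$. We construct an operator $R$ that acts on each element separately and satisfies $\int_TRv=\int_Tev$ for all $T$, as well as
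\begin{equation}\label{eq:R}
\norm{Rv}_{s,\delta}\lesssim\norm{v}_{s,\delta},\qquad s=0,1 .
\end{equation}
Then $\mathcal Jv=\kappa v+Rv$ has the stated properties, by interpolation and Lemma~\ref{lem:norms}(iii).

\textbf{Case 1: isotropic meshes.} On $T$ we have $|e|\le\min\{1,h_T/\delta\}$, where $h_T=\diam T$. Let $b_T$ be the product of the barycentric coordinates of $T$, and put $Rv|_T=b_T\int_Tev/\int_Tb_T$. By scaling,
\[
\norm{Rv}_{L^2(T)}+h_T\norm{\nabla_\Gamma Rv}_{L^2(T)}\lesssim\min\{1,h_T/\delta\}\norm{v}_{L^2(T)}.
\]
Since $Rv$ vanishes on $\partial T$, this gives \eqref{eq:R}.

\textbf{Case 2: tensor meshes.} On patches where $t_\nu$ is constant, $e=0$ and we put $Rv=0$. On any other patch, we work in the reference coordinates $(x,y)$ with $x=t_\nu$. There $e=e(x)$ is the same function for all these patches, and $|e|\le\min\{1,|I|/\delta\}$ on $I\in\mathcal M_\nu$. Let $b_I$ be the quadratic bubble of $I$, and let $\mathcal P_1$ denote the affine functions of $x$. For every $y$, define $Rv(\cdot,y)|_I\in b_I\mathcal P_1$ by
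\begin{equation}\label{eq:moments}
\int_I(Rv-ev)(x,y)\,p(x)\,dx=0\qquad\forall p\in\mathcal P_1 .
\end{equation}
Since $J$ is affine, this gives $\int_TRv=\int_Tev$. Scaling in the variable $x$ alone shows
\[
\norm{Rv(\cdot,y)}_{L^2(I)}+|I|\,\norm{\partial_xRv(\cdot,y)}_{L^2(I)}\lesssim\min\{1,|I|/\delta\}\norm{v(\cdot,y)}_{L^2(I)}.
\]
Together with $\partial_yRv=R\,\partial_yv$, this proves \eqref{eq:R} on each patch.

It remains to see that $Rv$ is continuous if $v$ is Lipschitz; density then completes the proof. The function $Rv$ vanishes wherever $t_\nu$ is a node of $\mathcal M_\nu$. This includes all patch edges along which $t_\nu$ is constant. If $t_\nu$ varies along a patch edge, then it is a coordinate of both adjacent patches. The two one-sided traces of $Rv$ are then obtained from the trace of $v$ by the same formula \eqref{eq:moments}.
\end{proof}

\subsection{Piecewise polynomial approximation of potentials}

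Let $\Pi$ be the $L^2(\Gamma)$-orthogonal projection onto $\Sh$. In the next lemma, $D$ runs through finitely many of the values $1,2,4,\dots$. The construction is a Whitney decomposition with polynomial degrees proportional to the cell sizes.

\begin{lemma}\label{lem:split}
Let $0\le j\le K-4$. There is a space $Z_j\subset\Sh$ with $\dim Z_j\lesssim k^{d-1}$ and the following property. If $\psi\in L^2(\Gamma)$ vanishes on $\{\varrho\le j\}$, then $V\psi=\pi+\sum_Dw_D$, where $\Pi(1_{\{\varrho\le j+3\}}\pi)\in Z_j$ and
\begin{equation}\label{eq:wD}
w_D=0\ \text{ on }\{\varrho<j-22AD\},\qquad\norm{w_D}_{1/2,\delta}\lesssim2^{-D}\norm{\psi}_V .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: a partition of unity.} We use $D=1$ and all powers of two with $10AD\le j$. For these values, $D\delta\le1$ and $D\lesssim k$. Let $\delta_*\in(\delta/2,\delta]$ be an integer power of two. Let $\mathcal G_D$ be the grid on $\Gamma$ obtained by mapping the uniform reference grid of width $D\delta_*$ to all patches. Denote its continuous (bi)linear nodal basis functions by $\varphi_{D,z}$. The cells of $\mathcal G_D$ have diameter at most $c_0D\delta$, so $\varrho$ oscillates by at most $AD$ on each of them. Put
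\[
\zeta_1=1,\qquad\zeta_D=\sum_{z:\ \varrho(z)\le j-10AD}\varphi_{D,z}\quad(D\ge2),\qquad\omega_{D,z}=(\zeta_D-\zeta_{2D})\varphi_{D,z},
\]
where $\zeta_{2D}=0$ for the largest $D$. Then $\sum_{D,z}\omega_{D,z}=1$. For $D\ge2$ we have $\zeta_D=1$ on $\{\varrho\le j-11AD\}$ and $\zeta_D=0$ on $\{\varrho>j-9AD\}$. Define
\[
s_D^-=j-22AD,\qquad s_1^+=j+3,\qquad s_D^+=j-9AD\quad(D\ge2),
\]
and $S_D=\{s_D^-\le\varrho\le s_D^+\}$. Then $\omega_{D,z}$ vanishes outside $S_D$ if $D\ge2$, and $\omega_{1,z}$ vanishes on $\{\varrho<s_1^-\}$. From now on, we keep only the nodes with $\omega_{D,z}\not\equiv0$.

\textbf{Step 2: the splitting.} Let $v=\widetilde V\psi$, and let $B_{D,z}\subset\R^d$ be the open ball of radius $2c_0D\delta$ about $z$. If $D\ge2$, then $\varrho(z)\le j-8AD$. The concentric ball $4B_{D,z}$ therefore does not meet $\{\varrho\ge j\}$, and $v$ is harmonic in it. In this case, let $p_{D,z}$ be the Taylor polynomial of $v$ at $z$ of degree $D$. Let $p_{1,z}$ be the mean of $v$ over $B_{1,z}$. Then
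\begin{equation}\label{eq:taylor}
\frac{\norm{v-p_{D,z}}_{L^2(B_{D,z})}}{D\delta}+\norm{\nabla(v-p_{D,z})}_{L^2(B_{D,z})}\lesssim4^{-D}\norm{\nabla v}_{L^2(4B_{D,z})}.
\end{equation}
Indeed, $v-p_{D,z}$ has mean zero on $B_{D,z}$, so the Poincar\'e inequality bounds the first term by the second. The bound for the second term is trivial if $D=1$. If $D\ge2$, expand $v$ into homogeneous harmonic polynomials about $z$. Their gradients are orthogonal on every ball centered at $z$. For the term of degree $l\ge D+1$, the norm of the gradient on $B_{D,z}$ is $4^{1-l-d/2}$ times its norm on $4B_{D,z}$.

The function $\omega_{D,z}$ is bounded by $1$, has a Lipschitz constant $\lesssim1/(D\delta)$, and is supported within distance $c_0D\delta$ of $z$. Extend it to $\R^d$ with bounds of the same form and with support in $B_{D,z}$. Put
\[
U_D=\sum_z\omega_{D,z}(v-p_{D,z}),\qquad w_D=U_D|_\Gamma,\qquad\pi_D=\sum_z\omega_{D,z}p_{D,z}\big|_\Gamma ,
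\]
and $\pi=\sum_D\pi_D$. Then $V\psi=\pi+\sum_Dw_D$. For fixed $D$, the balls $4B_{D,z}$ have bounded overlap and lie in a fixed bounded set. Hence \eqref{eq:taylor} gives
\[
\norm{\nabla U_D}_{L^2(\R^d)}+\delta^{-1}\norm{U_D}_{L^2(\R^d)}\lesssim D4^{-D}\norm{\psi}_V ,
\]
and \eqref{eq:wD} follows from Lemma~\ref{lem:norms}(ii).

Let $\mathcal Q_D$ be the space of functions that are, on each cell of $\mathcal G_D$, polynomials of degree at most $D+2$ in each reference variable. Then $\pi_D\in\mathcal Q_D$ and $1_{\{\varrho\le j+3\}}\pi_D=1_{S_D}\pi_D$. We can therefore take $Z_j=\sum_D\Pi(1_{S_D}\mathcal Q_D)$. It remains to bound its dimension.

\textbf{Step 3: isotropic meshes.} Each cell of $\mathcal G_D$ has measure $\gtrsim(D\delta)^{d-1}$ and carries $\lesssim D^{d-1}$ polynomials. The cells that meet $S_D$ lie in $\{\varrho\le K+A\}$, a set of measure $\lesssim(k\delta)^{d-1}$. For $D\ge2$ they also lie in $\{j-23AD\le\varrho\le j-8AD\}$, and no point belongs to more than two of these sets. Hence $\dim Z_j\lesssim k^{d-1}$.

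\textbf{Step 4: tensor meshes.} Now the number of cells that meet $S_D$ is not bounded in terms of $k$, and the projection $\Pi$ is essential. Call a mesh interval \emph{long} if its length exceeds $\delta$, and \emph{short} otherwise.

Let $E\subset[0,1]$ be an interval of stretched length $\ell$. At most $\ell+2$ long intervals overlap $E$. On each of the runs in (G) we have $g_{\nu,\delta}'\ge1/(\gamma\delta)$, so the run meets $E$ in an interval of length at most $\gamma\ell\delta$. The part of $E$ that lies in short intervals is thus covered by $\lesssim\ell/D+1$ grid intervals. Consequently, as $p$ ranges over the piecewise polynomials of degree $D+3$ on the grid of width $D\delta_*$, the vectors $(\int_{I\cap E}p)_{I\in\mathcal M_\nu}$ span a space of dimension $\lesssim\ell+D$. We take tensor products and recall that $J$ is affine. For a rectangle $S=F_Q(E_1\times E_2)$ with stretched side lengths $\ell_1,\ell_2$, this gives
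\begin{equation}\label{eq:count}
\dim\Pi(1_S\mathcal Q_D)\lesssim(\ell_1+D)(\ell_2+D).
\end{equation}

On a patch $Q$ with coordinates $(t_\mu,t_\nu)$, we have $\varrho=\max\{\varrho_\mu,\varrho_\nu,c_Q\}$ with a constant $c_Q\ge0$. There are three cases.
\begin{itemize}
\item If $c_Q>s_D^+$, then $S_D\cap Q$ is empty.
\item If $s_D^-\le c_Q\le s_D^+$, then $S_D\cap Q$ is the rectangle $\{\varrho_\mu,\varrho_\nu\le s_D^+\}$, whose stretched sides are $\lesssim k$. This case occurs for at most three values of $D$.
\item If $c_Q<s_D^-$, then $s_D^->0$, and $S_D\cap Q$ is that rectangle minus $\{\varrho_\mu,\varrho_\nu<s_D^-\}$. This is a disjoint union of at most four rectangles. Each has one stretched side $\lesssim k$ and the other at most $s_D^+-s_D^-\lesssim D$.
\end{itemize}
By \eqref{eq:count}, $\dim Z_j\lesssim k^2+\sum_DkD\lesssim k^2$.
\end{proof}

\subsection{A Caccioppoli-type estimate in $\mathcal H(\tau)$}

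Call an element \emph{exceptional} if it meets $\{\varrho\le K\}$ and $\varrho$ oscillates by more than $1$ on it. Tensor meshes have no exceptional elements. On an isotropic mesh, an exceptional element has diameter larger than $\delta$. Shrinking it about a point of $\{\varrho\le K\}$ shows that it contains a set of measure $\gtrsim\delta^{d-1}$ inside $\{\varrho\le K+1\}$. There are thus $\lesssim k^{d-1}$ exceptional elements, and
\[
\mathcal H_*=\{\phi\in\mathcal H(\tau):\ \phi=0\text{ on all exceptional elements}\}
\]
has codimension $\lesssim k^{d-1}$ in $\mathcal H(\tau)$.

For $0\le j\le K-4$, put $\kappa_j=\prod_\nu\min\{1,(j+2-\varrho_\nu)_+\}$. This function is of the form required in Lemma~\ref{lem:cutoff}. It equals $1$ on $\{\varrho\le j+1\}$ and $0$ on $\{\varrho\ge j+2\}$. For $\phi\in\mathcal H_*$, the discrete function $\phi^j=(1-\kappa_j^h)\phi$ therefore satisfies
\begin{equation}\label{eq:support}
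\phi^j=0\ \text{ on }\{\varrho\le j\},\qquad\phi^j=\phi\ \text{ on }\{\varrho\ge j+3\}.
\end{equation}
Finally, with the partition of unity $\lambda_i=(1-|\varrho-i|)_+$, $i\in\mathbb N_0$, we put
\[
a_i=a_i(\phi)=\norm{\lambda_i\phi}_{-1/2,\delta},\qquad\theta=2^{-1/(23A)} .
\]

\begin{lemma}\label{lem:cacc}
Let $0\le j\le K-4$ and $\mathcal H_j=\{\phi\in\mathcal H_*:\skp{\kappa_j^h\phi,z}=0\ \forall z\in Z_j\}$. For all $\phi\in\mathcal H_j$,
\begin{equation}\label{eq:cacc}
\sum_{i>j+5}a_i^2\lesssim\norm{\phi^j}_V^2\lesssim\sum_{i\le j+5}\theta^{j+5-i}a_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $i>j+5$ we have $\lambda_i\phi=\lambda_i\phi^j$. The first inequality thus follows from Lemma~\ref{lem:norms}(iii) and (i).

Since $\phi^j$ is discrete and vanishes on $\Gamma_\tau$, we have $\skp{V\phi,\phi^j}=0$. Apply Lemma~\ref{lem:split} with $\psi=\phi^j$. By \eqref{eq:support}, the discrete function $\kappa_j^h\phi$ vanishes on $\{\varrho\ge j+3\}$. It is orthogonal to $Z_j$, hence to $\pi$. Put $\widetilde w_D=w_D\sum_{i\le j+3}\lambda_i$, and let $\mathcal J$ be the operator of Lemma~\ref{lem:cutoff} for $\kappa_j$. Then
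\[
\norm{\phi^j}_V^2=-\skp{\kappa_j^h\phi,V\phi^j}=-\sum_D\skp{\kappa_j^h\phi,\widetilde w_D}=-\sum_D\skp{\phi,\mathcal J\widetilde w_D}.
\]
The function $\widetilde w_D$ vanishes outside $\{j-22AD\le\varrho\le j+4\}$. By the locality of $\mathcal J$ and the definition of $\mathcal H_*$, the product $\phi\,\mathcal J\widetilde w_D$ vanishes outside $\{j-23AD\le\varrho\le j+5\}$. On this set, the $\lambda_i$ with $j-23AD\le i\le j+5$ sum to one. Moreover, $\norm{\mathcal J\widetilde w_D}_{1/2,\delta}\lesssim2^{-D}\norm{\phi^j}_V$ by Lemma~\ref{lem:cutoff}, Lemma~\ref{lem:norms}(iii), and \eqref{eq:wD}. Duality gives
\[
\norm{\phi^j}_V\lesssim\sum_D2^{-D}\sum_{j-23AD\le i\le j+5}a_i\lesssim\sum_{i\le j+5}\theta^{j+5-i}a_i ,
\]
because $a_i$ occurs only for $D\ge(j-i)/(23A)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Low-dimensional approximation in $\mathcal H(\tau)$}

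Intersecting all spaces $\mathcal H_j$ would cost the codimension $k^d$. The following lemma avoids this loss. It is the argument of \cite{LW00}, in the form used in \cite[Section~2.1]{HMP26}.

\begin{lemma}\label{lem:det}
Let $\mathcal E_0\ge\dots\ge\mathcal E_n$ be positive definite quadratic forms on a finite dimensional space $X$, and let $q\in(0,1)$ and $M\in\mathbb N$. Assume that for each $j<n$ we have $\mathcal E_{j+1}\le q\mathcal E_j$ on a subspace of codimension at most $M$. Then $\mathcal E_n\le q^{n/2}\mathcal E_0$ on a subspace of codimension at most $2M$.
\end{lemma}

\begin{proof}
We may assume $\dim X>2M$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\mathcal E_n$ relative to $\mathcal E_0$, and let $X'$ be spanned by the first $2M$ eigenvectors. On $X'$, all eigenvalues of $\mathcal E_{j+1}$ relative to $\mathcal E_j$ are at most $1$. By the min-max principle, at least $M$ of them are at most $q$. The Gram determinants on $X'$ thus satisfy $\det\mathcal E_{j+1}\le q^M\det\mathcal E_j$. Hence
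\[
\mu_{2M}^{2M}\le\mu_1\cdots\mu_{2M}=\det\mathcal E_n/\det\mathcal E_0\le q^{Mn}.
\]
The remaining eigenvectors span the required subspace.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $n=K-4$. For $0\le j\le n$, define quadratic forms on $\mathcal H_*$ by
\[
\mathcal F_j=\sum_{i\le j+5}\theta^{j+5-i}a_i^2,\qquad\mathcal E_j=\mathcal F_j+\sum_{i>j+5}a_i^2 .
\]
The forms $\mathcal E_j$ are positive definite since $\sum_i\lambda_i=1$, and $\mathcal E_{j+1}=\mathcal E_j-(1-\theta)\mathcal F_j$. By \eqref{eq:cacc}, $\mathcal E_j\le C\mathcal F_j$ on $\mathcal H_j$ for some $C\ge1$. Hence $\mathcal E_{j+1}\le q\mathcal E_j$ on $\mathcal H_j$, with $q=1-(1-\theta)/C$. The codimension of $\mathcal H_j$ in $\mathcal H_*$ is at most $\dim Z_j\lesssim k^{d-1}$.

Let $\mathcal Y$ be the intersection of $\mathcal H_n$ with the subspace given by Lemma~\ref{lem:det}. Its codimension in $\mathcal H(\tau)$ is $\lesssim k^{d-1}$. For $\phi\in\mathcal Y$, \eqref{eq:cacc} and Lemma~\ref{lem:norms} give
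\[
\norm{\phi^n}_V^2\lesssim\mathcal E_n(\phi)\le q^{n/2}\mathcal E_0(\phi)\le q^{n/2}\sum_ia_i^2\lesssim q^{n/2}\norm{\phi}_V^2 .
\]
We have $n\ge k/\eta-5$, and $\phi^n=\phi$ on $\Gamma_\sigma$ by \eqref{eq:support}. Thus $\psi=\phi^n$ has the stated properties.
\end{proof}

\section{Proof of the approximation results for $\V^{-1}$}\label{sec:matrix}

\begin{proof}[Proof of Theorem~\ref{th:block}]
Since $\W$ is symmetric, we may assume that \eqref{eq:adm} holds as written. For $\mathbf f\in\R^\tau$, let $\phi_{\mathbf f}\in\Sh$ have the coefficient vector $\W\mathbf f$. The map $\mathbf f\mapsto\phi_{\mathbf f}$ is a bijection onto $\mathcal H(\tau)$, and $\norm{\phi_{\mathbf f}}_V=|\mathbf f|_\W$.

Suppose that $\phi_{\mathbf f}\in\mathcal Y$, and let $\mathbf y$ be the coefficient vector of the function $\psi$ from Proposition~\ref{prop:local}. For $\mathbf g\in\R^\sigma$,
\[
|\mathbf g^T\W\mathbf f|=|\mathbf g^T\mathbf y|\le|\mathbf g|_\W(\mathbf y^T\V\mathbf y)^{1/2}\le C_{\rm apx}e^{-bk}|\mathbf g|_\W|\mathbf f|_\W .
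\]
Let $\mathbf P$ be the projection of $\R^\tau$ onto $\{\mathbf f:\phi_{\mathbf f}\in\mathcal Y\}$ that is orthogonal with respect to $|\cdot|_\W$. The matrix $\mathbf R=(\mathbf I-\mathbf P)^T\W|_{\tau\times\sigma}$ has rank at most $C_{\rm dim}k^{d-1}$. Since $\mathbf f^T(\W|_{\tau\times\sigma}-\mathbf R)\mathbf g=\mathbf g^T\W\mathbf P\mathbf f$ for all $\mathbf f\in\R^\tau$, it satisfies \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Define $\WH$ by Theorem~\ref{th:block} on $P_{\rm far}$, and let it agree with $\W$ on $P_{\rm near}$. We have $|\mathbf D\mathbf x|_\W^2\le\norm{\mathbf D\W\mathbf D}_2\norm{\mathbf x}_2^2$ for all $\mathbf x$. Summing \eqref{eq:block} over the blocks gives
\[
|\mathbf x^T\mathbf D(\W-\WH)\mathbf D\mathbf y|\le C_{\rm apx}e^{-bk}\norm{\mathbf D\W\mathbf D}_2\sum_{\tau\times\sigma\in P_{\rm far}}\norm{\mathbf x|_\tau}_2\norm{\mathbf y|_\sigma}_2 .
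\]
By the Cauchy--Schwarz inequality, the last sum is at most $C_P\norm{\mathbf x}_2\norm{\mathbf y}_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tensor}]
Let $C_*$ be the larger of the number of patches and the constant $C_{\rm dim}$ for $\eta=4$. Put $r_0=144C_*$ and $k=\lfloor(r/C_*)^{1/2}\rfloor\ge12$.

\textbf{Step 1: univariate trees.} Fix $\nu$. Let $|E|_\ell$ be the stretched length of $E$ for $\delta=2^{-\ell}$, so that $|E|_\ell\le|E|_{\ell+1}\le2|E|_\ell$. We construct nested partitions $\mathcal K_\ell^\nu$ of $[0,1]$ into closed intervals whose endpoints are nodes of $\mathcal M_\nu$, such that every $E\in\mathcal K_\ell^\nu$ satisfies
\begin{equation}\label{eq:tree}
|E|_\ell\le k,\qquad\text{and}\qquad|E|_\ell\ge k/4\ \text{ unless }E=[0,1].
\end{equation}
Start with $\mathcal K_0^\nu=\{[0,1]\}$, for which $|[0,1]|_0=1$. An interval $E\in\mathcal K^\nu_\ell$ is kept if $|E|_{\ell+1}\le k$. Otherwise $k<|E|_{\ell+1}\le2k$, and we cut $E$ at the nodes nearest to one third and two thirds of this stretched length. Mesh intervals have stretched length at most $1$. The three parts therefore have stretched lengths in $[k/3-1,2k/3+1]\subset[k/4,k]$.

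\textbf{Step 2: the partition.} To each box $E=E_1\times\dots\times E_m$ with $E_\nu\in\mathcal K_\ell^\nu$, assign the elements with $t(x_T)\in E$. Each $t_\nu(x_T)$ is $0$, $1$, or the midpoint of a mesh interval. Hence every element belongs to exactly one box, and $t(T)\subset E$. The nonempty index sets so obtained form $\mathbb T_\ell$. Each cluster has at most $3^m$ sons. On level $L$, all mesh intervals have stretched length $1$, so a leaf has at most $C_*k^2\le r$ elements.

Call two clusters of one level \emph{neighbors} if their boxes intersect. Fathers of neighbors are neighbors. Let $P_{\rm far}$ consist of the pairs that are not neighbors but whose fathers are. Let $P_{\rm near}$ consist of the pairs of neighboring leaves. This defines a partition of $\mathcal I\times\mathcal I$. A cluster has at most $3^m$ neighbors, so $C_{\rm sp}\le9^m$ and $C_P\le9^mL$.

\textbf{Step 3: error and storage.} Consider a far-field block on level $\ell$, with boxes $E$ and $E'$. For some $\nu$, a member of $\mathcal K_\ell^\nu$ lies between $E_\nu$ and $E_\nu'$. By \eqref{eq:tree}, the block is $(4,k)$-admissible with $\delta=2^{-\ell}$ and $B=\prod_\nu g_{\nu,\delta}(E_\nu)$. Theorem~\ref{th:global} gives the error bound. The far field is stored in at most $2rC_PN$ numbers, and the near field in at most $9^mrN$.
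\end{proof}

\section{Classically admissible blocks: Proof of Theorem~\ref{th:failure}}\label{sec:failure}

We consider bundles of thin elements that lie one behind the other along an edge. Adjacent bundles interact with full rank, whereas all other interactions have small numerical rank. This leads to a discrete unique continuation property along the edge, which is incompatible with a low rank of $\W$. In this section, $c,C>0$ are generic constants that depend only on $\beta$ and $\eta$, and $n$ is sufficiently large. Note that $N=24n^2$.

Let $I_i=(\xi_{i-1},\xi_i)$, and put
\[
p=\lfloor\tfrac12n^{1-1/\beta}\rfloor,\qquad Y=(\xi_p,\xi_{2p}),\qquad h=\beta/(2n),\qquad w=1/(np).
\]
Then $\xi_p\simeq|Y|\simeq1/n$ and $|Y|\le h$. The $p$ mesh intervals in $Y$ have lengths $\simeq w$. Fix an integer $M$ with $\eta(M-3)\ge3\sqrt3$. For $|i|\le M+1$, let $\tau_i$ be the cluster of the $p$ elements in $I_{n+i}\times Y\times\{0\}$. For these $i$, we have $|I_{n+i}|/h\to1$ as $n\to\infty$. Put
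\[
\tau=\tau_0,\qquad\sigma_\pm=\tau_{\pm M}\cup\tau_{\pm(M+1)},\qquad\rho_i=\mathcal I\setminus(\tau_{i-1}\cup\tau_i\cup\tau_{i+1})\quad(|i|\le M).
\]
The clusters $\tau$ and $\sigma_\pm$ lie in cubes of side length $3h$ at distance at least $(M-3)h$. Both pairs $(\tau,\sigma_\pm)$ therefore satisfy \eqref{eq:classical} with $\max$ in place of $\min$.

\begin{lemma}\label{lem:rest}
For $|i|\le M$ there is a matrix $\mathbf A_i$ of rank at most $p/(8M+4)$ with $\norm{\V|_{\tau_i\times\rho_i}-\mathbf A_i}_2\le e^{-cp}$.
\end{lemma}

\begin{proof}
Let $p'=\lceil p/(32M+16)\rceil$, and obtain $Y'$ by removing $p'$ mesh intervals at each end of $Y$. The set $I_{n+i}\times Y'\times\{0\}$ has distance at least $c/n$ from $\Gamma_{\rho_i}$. For $x\in I_{n+i}$ and $z\in\Gamma_{\rho_i}$, the function $y\mapsto G((x,y,0)-z)$ thus extends holomorphically to the complex $c/(4n)$-neighborhood of $Y'$, where it is bounded by $Cn$. Since $|Y'|\lesssim1/n$, its Chebyshev series on $Y'$, truncated after $p'$ terms, has an error of at most $Cne^{-cp'}$. We integrate this separable approximation over the elements, and keep the $2p'$ removed rows exactly. The resulting matrix has rank at most $3p'\le p/(8M+4)$, and the error is at most $CNne^{-cp'}$.
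\end{proof}

\begin{lemma}\label{lem:adjacent}
For $-M-1\le i\le M$, the matrix $\V|_{\tau_i\times\tau_{i+1}}$ is invertible, and its inverse has norm at most $Cw^{-3}$.
\end{lemma}

\begin{proof}
Index both clusters by the mesh intervals in $Y$. For $\mathbf u\in\R^p$, let $u$ be the corresponding step function on $Y$, extended by zero. Then $\norm{u}^2_{L^2(\R)}\simeq w\norm{\mathbf u}_2^2$. For $a>0$, the Fourier transform of $(a^2+y^2)^{-1/2}$ is $2K_0(a|\omega|)$, where the Bessel function $K_0$ is positive and decreasing. Hence
\[
\mathbf u^T\V|_{\tau_i\times\tau_{i+1}}\mathbf u=\frac1{4\pi^2}\int_{I_{n+i}}\int_{I_{n+i+1}}\int_\R K_0(|x-x'||\omega|)\,|\widehat u(\omega)|^2\,d\omega\,dx'\,dx .
\]
For all $s>0$ we have $\norm{u(\cdot+s)-u}_{L^2(\R)}^2\lesssim(s/w)\norm{u}_{L^2(\R)}^2$. Averaging over $s\in(0,2/\omega_0)$ and using Plancherel's theorem gives
\[
\int_{|\omega|>\omega_0}|\widehat u|^2\lesssim(\omega_0w)^{-1}\int_\R|\widehat u|^2 .
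\]
For a suitable $\omega_0=C/w$, at least half of $\int|\widehat u|^2$ thus comes from $|\omega|\le\omega_0$. The pairs $(x,x')$ with $|x-x'|\le1/\omega_0$ have measure $\gtrsim w^2$. Restricting the triple integral to these two sets yields $\mathbf u^T\V|_{\tau_i\times\tau_{i+1}}\mathbf u\gtrsim w^3\norm{\mathbf u}_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:failure}]
Clearly $\norm{\V}_2\lesssim1$. Also $\norm{\W}_2\le N^C$. To see this, let $b_h$ be the sum of the biquadratic element bubbles of height one. For $\phi\in\Sh$,
\[
\norm{\phi}^2_{L^2(\Gamma)}\simeq\skp{\phi,b_h\phi}\lesssim\norm{\phi}_V\norm{b_h\phi}_{H^1(\Gamma)}\lesssim n^\beta\norm{\phi}_V\norm{\phi}_{L^2(\Gamma)},
\]
and all elements have area $\gtrsim n^{-2\beta}$.

Suppose that matrices $\mathbf R_\pm$ of rank at most $p/4$ satisfy $\norm{\W|_{\tau\times\sigma_\pm}-\mathbf R_\pm}_2\le\varepsilon$ for both signs. The requirements
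\[
\mathbf R_\pm^T\mathbf f=0,\qquad\mathbf A_i(\W\mathbf f)|_{\rho_i}=0\quad(|i|\le M)
\]
amount to at most $3p/4$ linear conditions, so some unit vector $\mathbf f\in\R^\tau$ satisfies them. Put $\mathbf x_i=(\W\mathbf f)|_{\tau_i}$. Then $\norm{\mathbf x_i}_2\le\varepsilon$ for $|i|\in\{M,M+1\}$. By Lemma~\ref{lem:rest}, the rows $\tau_i$ of the identity $\V\W\mathbf f=\mathbf f$ give
\begin{equation}\label{eq:rec}
\Big\|\sum_{l=i-1}^{i+1}\V|_{\tau_i\times\tau_l}\mathbf x_l-\mathbf f|_{\tau_i}\Big\|_2\le N^Ce^{-cp},\qquad|i|\le M .
\end{equation}
For $i=M,M-1,\dots,1$ we have $\mathbf f|_{\tau_i}=0$. Lemma~\ref{lem:adjacent} and \eqref{eq:rec} then yield
\[
\norm{\mathbf x_{i-1}}_2\le N^C\big(\norm{\mathbf x_i}_2+\norm{\mathbf x_{i+1}}_2+e^{-cp}\big).
\]
The same argument applies from the other side. Since $M$ is fixed, the vectors $\mathbf x_{-1},\mathbf x_0,\mathbf x_1$ have norm at most $N^C(\varepsilon+e^{-cp})$. Now \eqref{eq:rec} with $i=0$ shows $1\le N^C(\varepsilon+e^{-cp})$. Since $p\simeq N^{(\beta-1)/(2\beta)}$, we obtain $\varepsilon\ge\frac12N^{-C}$. Hence one of the pairs $(\tau,\sigma_\pm)$ has the stated property.
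\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{A partition independent of the rank}

On algebraically graded meshes, one partition serves all ranks at the price of a further logarithm. It is a product of univariate $\mathcal H$-partitions, similar in spirit to the formats of \cite{HKT05}, and it is not based on a single cluster tree.

\begin{theorem}
Let all $\mathcal M_\nu$ be given by \eqref{eq:graded}, with $n$ a power of two. There is a partition of $\mathcal I\times\mathcal I$ such that, for every $r\in\mathbb N$, some matrix $\WH$ has rank at most $r$ on all its blocks and satisfies
\[
\norm{\W-\WH}_2\le C(\log N)^2e^{-b\sqrt r}\norm{\W}_2 .
\]
It is stored in at most $CrN(\log N)^2$ numbers. The constants $C,b>0$ depend only on $\Omega$, the patches and their coordinates, and $\beta$.
\end{theorem}

\begin{proof}
Bisect $[0,1]$ recursively into closed intervals that contain equally many mesh intervals. Select the pairs $(E,E')$ on one level that are disjoint but have intersecting fathers, and the intersecting pairs on the last level. Any $m$ selected pairs define a block, given by $t(x_T)\in\prod_\nu E_\nu$ and $t(x_{T'})\in\prod_\nu E_\nu'$. The nonempty blocks partition $\mathcal I\times\mathcal I$. Only two coordinates vary on a patch, so each row and each column meets $\mathcal O(\log^2N)$ blocks.

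Fix a block $\tau\times\sigma$ and $k\ge2$. If every $E_\nu$ contains at most $k$ mesh intervals, then $|\tau|\lesssim k^2$, and we keep the block exactly. Otherwise, by continuity, there is $\delta$ with $\max_\nu|g_{\nu,\delta}(E_\nu)|=k$. A maximizing $E_\nu$ contains $s\ge2$ mesh intervals. It is therefore separated from $E_\nu'$ by an adjacent interval $E''$ of the same level.

With $\bar\imath=\min\{i,2n+1-i\}$, the $i$-th mesh interval has length $|I_i|\simeq n^{-\beta}\bar\imath^{\,\beta-1}$. At least $s/2$ of the intervals $I_l\subset E''$ satisfy $\bar l\ge s/4$. For these, and for all $I_i\subset E_\nu$, we have $\bar\imath\le\bar l+2s\le9\bar l$, and so $|I_i|\lesssim|I_l|$. Hence $k\lesssim|g_{\nu,\delta}(E'')|$, and the block is $(\eta,k)$-admissible with $\eta$ depending only on $\beta$. Theorem~\ref{th:global} with $k\simeq\sqrt r$ gives the claim for large $r$. For bounded $r$, take $\WH=0$.
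\end{proof}

\subsection{Screens, arbitrary tensor meshes, and triangles}

\begin{theorem}
Theorem~\ref{th:block} remains valid in each of the following situations.
\begin{enumerate}
\item[(i)] $\V$ is replaced by a principal submatrix $\V|_{\mathcal I'\times\mathcal I'}$ with $\tau,\sigma\subset\mathcal I'$. This is the Galerkin matrix of the screen $\Gamma_{\mathcal I'}$.
\item[(ii)] Condition {\rm(G)} is dropped, and the rank bound is $C_{\rm dim}k^4$.
\item[(iii)] Each reference rectangle $I\times I'$ of a tensor mesh is cut along either diagonal, and the rank bound is $C_{\rm dim}k^3$. If all $\mathcal M_\nu$ are given by \eqref{eq:graded} with an integer $\beta$, the rank bound is $C_{\rm dim}k^2$, where $C_{\rm dim}$ also depends on $\beta$.
\end{enumerate}
In cases {\rm(ii)} and {\rm(iii)}, with rank bound $C_{\rm dim}k^a$, Theorem~\ref{th:tensor} holds with $r^{1/a}$ in place of $\sqrt r$.
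\end{theorem}

\begin{proof}
(i) Galerkin orthogonality was used only for the test functions $\phi^j$. These are supported in $\Gamma_{\mathcal I'}$ whenever $\phi$ is.

(ii) Condition (G) entered only in \eqref{eq:count}. Without it, the short intervals that overlap $E$ form at most $\ell+3$ runs, whose total length in $E$ is at most $\ell\delta$. They are thus covered in $E$ by $\lesssim\ell+1$ grid intervals. The bound in \eqref{eq:count} becomes $(\ell_1+1)(\ell_2+1)D^2$, and $\dim Z_j\lesssim k^4$.

(iii) Both triangles keep the point $x_T$ of their rectangle. Only Lemma~\ref{lem:cutoff} and \eqref{eq:count} have to be adapted.

In \eqref{eq:moments} and in the definition of $R$, replace $\mathcal P_1$ by the quadratic polynomials. On $I\times I'$, let $u=ev-Rv$, and let $\bar u(x)$ be its mean over $y\in I'$. For a half $\widehat T$ of $I\times I'$, the integral of $J$ over the section of $\widehat T$ at $x$ is quadratic in $x$. Therefore $\int_{\widehat T}\bar uJ=0$. With norms in $L^2(I\times I')$, the Poincar\'e inequality in $y$ gives
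\[
|\widehat T|^{-1/2}\Big|\int_{\widehat T}uJ\Big|\lesssim\min\{\norm{u},|I'|\norm{\partial_yu}\}\lesssim\min\Big\{\norm{v},\frac{|I|}{\delta}\norm{v},|I'|\norm{\partial_yv}\Big\}.
\]
On each $\widehat T$, add $b_{\widehat T}\int_{\widehat T}uJ/\int_{\widehat T}b_{\widehat T}J$ to $Rv$, where $b_{\widehat T}$ is the cubic bubble. This restores $\int_TRv=\int_Tev$. The norm of the added term is bounded by the last minimum, and its derivatives in $x$ and $y$ cost the factors $|I|^{-1}$ and $|I'|^{-1}$. Hence \eqref{eq:R} persists. The operator is now local on rectangles. This suffices for Lemma~\ref{lem:cacc}, since $\varrho$ oscillates by at most $1$ on them.

In \eqref{eq:count}, the rectangles $I\times I'$ with two short sides or two long sides still contribute $\lesssim(\ell_1+D)(\ell_2+D)$. For the mixed ones, fix one of the at most $\ell_1+2$ long intervals $I$ that overlap $E_1$. Fix also one of the $\lesssim\ell_2/D+1$ grid intervals $Y$ that cover the short part of $E_2$. For $I'=(y_0,y_1)\subset Y\cap E_2$, and for each of the four types of triangle, the element integral of a function in $1_S\mathcal Q_D$ is a polynomial of total degree at most $D+4$ in $(y_0,y_1)$. At most two further intervals $I'$ overlap $Y\cap E_2$. The pair $(I,Y)$ thus contributes $\lesssim D^2$ dimensions. The same holds with the two directions exchanged. So \eqref{eq:count} holds with an additional factor $D\lesssim k$.

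For \eqref{eq:graded} with an integer $\beta$, the nodes $y_0,y_1$ are polynomials of degree $\beta$ in the index of $I'$, on each half of the mesh. The pair $(I,Y)$ then contributes only $\lesssim\beta D$ dimensions, and \eqref{eq:count} is unchanged.

The tree in the proof of Theorem~\ref{th:tensor} does not use (G), and cutting the rectangles only doubles the leaf size. Choosing $k\simeq r^{1/a}$ proves the last assertion.
\end{proof}

\begin{thebibliography}{SAABC25}

\bibitem[AFM23]{AFM23} N.~Angleitner, M.~Faustmann, and J.~M. Melenk, \emph{Exponential meshes and $\mathcal H$-matrices}, Comput. Math. Appl. \textbf{130} (2023), 21--40.

\bibitem[BH03]{BH03} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. \textbf{95} (2003), 1--28.

\bibitem[B\"or10]{Boe10} S.~B\"orm, \emph{Approximation of solution operators of elliptic partial differential equations by $\mathcal H$- and $\mathcal H^2$-matrices}, Numer. Math. \textbf{115} (2010), 165--193.

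\bibitem[FMP15]{FMP15} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\mathcal H$-matrix approximability of the inverses of FEM matrices}, Numer. Math. \textbf{131} (2015), 615--642.

\bibitem[FMP16]{FMP16} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of $\mathcal H$-matrix approximants to the inverses of BEM matrices: the simple-layer operator}, Math. Comp. \textbf{85} (2016), 119--152. Numbering as in arXiv:1311.5028.

\bibitem[FMP17]{FMP17} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of $\mathcal H$-matrix approximants to the inverse of BEM matrices: the hyper-singular integral operator}, IMA J. Numer. Anal. \textbf{37} (2017), 1211--1244.

\bibitem[FMPa22]{FMPa22} M.~Faustmann, J.~M. Melenk, and M.~Parvizi, \emph{Caccioppoli-type estimates and $\mathcal H$-matrix approximations to inverses for FEM-BEM couplings}, Numer. Math. \textbf{150} (2022), 849--892.

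\bibitem[GGHS08]{GGHS08} I.~G. Graham, L.~Grasedyck, W.~Hackbusch, and S.~A. Sauter, \emph{Optimal panel-clustering in the presence of anisotropic mesh refinement}, SIAM J. Numer. Anal. \textbf{46} (2008), 517--543.

\bibitem[GKL08]{GKL08} L.~Grasedyck, R.~Kriemann, and S.~Le~Borne, \emph{Parallel black box $\mathcal H$-LU preconditioning for elliptic boundary value problems}, Comput. Vis. Sci. \textbf{11} (2008), 273--291.

\bibitem[GM06]{GM06} I.~G. Graham and W.~McLean, \emph{Anisotropic mesh refinement: the conditioning of Galerkin boundary element matrices and simple preconditioners}, SIAM J. Numer. Anal. \textbf{44} (2006), 1487--1513.

\bibitem[Gri85]{Gri85} P.~Grisvard, \emph{Elliptic problems in nonsmooth domains}, Pitman, 1985.

\bibitem[Hac15]{Hac15} W.~Hackbusch, \emph{Hierarchical matrices: algorithms and analysis}, Springer, 2015.

\bibitem[HKT05]{HKT05} W.~Hackbusch, B.~N. Khoromskij, and E.~E. Tyrtyshnikov, \emph{Hierarchical Kronecker tensor-product approximations}, J. Numer. Math. \textbf{13} (2005), 119--156.

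\bibitem[HMP26]{HMP26} M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230, 2026.

\bibitem[Jin26]{Jin26} K.~Jin, \emph{Local approximation widths for elliptic equations with measurable coefficients}, manuscript, 2026, as cited in \cite{HMP26}.

\bibitem[KM19]{KM19} M.~Karkulik and J.~M. Melenk, \emph{$\mathcal H$-matrix approximability of inverses of discretizations of the fractional Laplacian}, Adv. Comput. Math. \textbf{45} (2019), 2893--2919.

\bibitem[LW00]{LW00} P.~Li and J.~Wang, \emph{Counting dimensions of $L$-harmonic functions}, Ann. of Math. (2) \textbf{152} (2000), 645--658.

\bibitem[Ma26]{Ma26} C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, Found. Comput. Math. \textbf{26} (2026), 1699--1758.

\bibitem[McL00]{McL00} W.~McLean, \emph{Strongly elliptic systems and boundary integral equations}, Cambridge University Press, 2000.

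\bibitem[PS90]{PS90} T.~von Petersdorff and E.~P. Stephan, \emph{Regularity of mixed boundary value problems in $\R^3$ and boundary element methods on graded meshes}, Math. Methods Appl. Sci. \textbf{12} (1990), 229--249.

\bibitem[SAABC25]{SAABC25} A.~Saunier, L.~Agelas, A.~Anciaux Sedrakian, I.~Ben Gharbia, and X.~Claeys, \emph{Hierarchical matrix approximability of inverse of convection dominated finite element matrices}, arXiv:2512.04824, 2025.

\end{thebibliography}

\end{document}
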